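# Nash Equilibria via Polynomial Systems: A Null Space Lower Bound and a Threshold at 1/8

Claude

*Autonomous unpublished manuscript*

## Abstract

Gemp approximates Nash equilibria by the positive roots of a polynomial system, extracted from the null space of its Macaulay matrix. We ask how small a different system could make this null space. We consider all *pure* formulations: square systems, varying continuously with the game, whose real roots in a fixed domain avoid its boundary, have nonzero signed count, and all decode to $\epsilon$-equilibria. For every $\epsilon<1/8$, we construct an open set of $m\times m$ games on which every such system has at least $m^{(\log_2 m)/64}$ roots, counted with multiplicity. No complexity assumption is used.

The obstruction is the fixed point index of the components of the set of $\epsilon$-equilibria, and it disappears exactly at $1/8$: from there on, every two-player game has a single component of nonzero index. Hence, for $\epsilon>1/8$, any given game has a pure formulation with just one real root in the domain at that game.

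## 1 Introduction

An eigenvalue method for a polynomial system needs one dimension for each root. Gemp [8] applies such a method to the Nash equilibrium (NE) problem. Tsallis regularization gives a square system whose positive roots are all approximate NEs, so none has to be discarded. Its Macaulay matrix is large but sparse, and [8, §5.1] observes that the remaining steps are tractable if the null space is small. For the $2\times2$ game of Chicken, its dimension is 81.

One could change the regularizer, add variables, or let the coefficients depend on the payoffs in a complicated way. We show that, for exploitability below $1/8$, no such change gives a null space of polynomial dimension while keeping the formulation pure.

Counting exact equilibria [18, 23] cannot prove this, because an approximate formulation may merge or omit most of them. The appropriate count uses the equilibrium index [13, 21, 22], which is known to agree with the local degree of the equilibrium correspondence [2, 12]. Components of exact equilibria can have any index [1, 11, 19]. However, opposite indices cancel when components merge at positive $\epsilon$. We need a small game with a large index that survives constant error. Milionis et al. [17] also study the topology of $\epsilon$-equilibria, in order to rule out convergent dynamics.

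The closest quantitative results concern other resources. The $m^{O(\log m/\epsilon^2)}$ running time of Lipton, Markakis and Mehta [16] is nearly optimal under hypotheses about PPAD, for sufficiently small or vanishing $\epsilon$ [9, 20]. Kothari and Mehta [15] prove unconditional bounds for sum-of-squares relaxations with restricted rounding. These results do not bound root counts here, since our coefficients may be arbitrarily hard to compute.

Our two main results are the quasi-polynomial lower bound for every $\epsilon<1/8$ (Theorems 1 and 3) and the collapse of the index at $1/8$ (Theorem 4). To our knowledge, both are new. Our converse statements are weaker in two respects: they hold one game at a time, and they count only real roots in the domain.

## 2 Background

Fix $N\ge2$ players, each with $m\ge2$ actions. Let $\mathcal G$ be the cube of games with payoffs $u_i$ in $[0,1]$, and let $\mathcal X$ be the set of mixed profiles. The *regret* of player $i$ at $x$ is $\max_b u_i(b,x_{-i})-u_i(x)$. The *exploitability* of $x$ is the largest regret.

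The profiles of exploitability at most $\epsilon$ form the set $\mathrm{NE}_\epsilon(G)$. It is compact and semialgebraic, so it has finitely many connected components. Throughout, $\epsilon>0$.

### 2.1 The Index of Approximate Equilibria

We use the standard homotopy, excision, additivity, product and restriction properties of the Brouwer degree and the fixed point index [3].

An *$\epsilon$-response map* is a continuous $\Phi:\mathcal X\to\mathcal X$ such that each $\Phi_i(x)$ is an $\epsilon$-best response to $x_{-i}$. Its fixed points are $\epsilon$-NEs. One example is the projected gradient map of [13],

$$\Phi_i(x)=\arg\max_b\Big\{u_i(b,x_{-i})-\tfrac{\epsilon}{2}\|b-x_i\|_2^2\Big\},\tag{1}$$

whose fixed points are the exact NEs.

Call a relatively open $U\subseteq\mathcal X$ *$\epsilon$-isolating* if its relative boundary contains no $\epsilon$-NE. Let $\operatorname{ind}(U)$ be the fixed point index on $U$ of an $\epsilon$-response map. The choice of map is irrelevant, because convex combinations of $\epsilon$-response maps are again $\epsilon$-response maps.

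The index of a component $C$ of $\mathrm{NE}_\epsilon(G)$ is the index of a small neighborhood of $C$. These indices sum to 1. Define the **total index**

$$T(G,\epsilon)=\sum_C|\operatorname{ind}(C)|.$$

By additivity, $T(G,\epsilon)\ge|\operatorname{ind}(U)|$ for every $\epsilon$-isolating $U$.

### 2.2 Roots and Null Spaces

For a polynomial system $f$, let $d(f)=\dim\mathbb C[v]/(f)$. This is the number of complex roots with multiplicity, or infinity if there are infinitely many.

The null space of a Macaulay matrix is dual to the space of polynomials of bounded degree modulo the rows. If $d(f)$ is finite, that quotient maps onto $\mathbb C[v]/(f)$ once the degree is large enough. From then on, the null space has dimension at least $d(f)$.

## 3 The Lower Bound and Its Range

After defining the class of formulations, we show that

- the total index is a lower bound on the number of roots,
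- it can be quasi-polynomial for every $\epsilon<1/8$, and
- it equals 1 in all two-player games when $\epsilon\ge1/8$.

### 3.1 Pure Formulations

A *formulation* has three parts:

- a system $F(G,v)=0$ of $n$ real polynomial equations in $v\in\mathbb R^n$, whose finitely many coefficients are continuous in $G\in\mathcal G$;
- a bounded open set $\Omega\subset\mathbb R^n$;
- a continuous decoder $\phi:\mathcal G\times\overline\Omega\to\mathcal X$.

Roots in $\Omega$ are called *admissible*. We place no bound on $n$ or on the degrees of the equations.

**Definition.** A *pure $\epsilon$-formulation* satisfies the following for all $G\in\mathcal G$.

- **(P1)** Every admissible root decodes to an $\epsilon$-NE of $G$.
- **(P2)** No root lies on $\partial\Omega$.
- **(P3)** The Brouwer degree $D=\deg(F(G,\cdot),\Omega)$ is nonzero.

By (P2), $D$ does not depend on $G$. So (P3) holds as soon as one game has a unique admissible root and that root is simple.

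The system of [8] is pure. There $1/\tau$ is a positive integer and $x_{ia}=v_{ia}^{1/\tau}$. The equations require that $\sum_a x_{ia}=1$ and that $u_i(a,x_{-i})-mv_{ia}$ be independent of $a$. Take $\Omega=(0,2)^{Nm}$, and decode by projecting $v^{1/\tau}$ onto $\mathcal X$.

At a nonnegative root, the entries of $v_i$ are at most 1 and have mean at least $1/m$. Each differs from the mean by at most $(m-1)/m^2$, which gives (P2). The zero game gives (P3). Finally, (P1) holds with $\epsilon=\tau m\ln m$, as in [8], since

$$m\sum_a x_{ia}\big(\max_b v_{ib}-v_{ia}\big)\le m(1-m^{-\tau})\le\tau m\ln m.$$

### 3.2 Roots via Index

A pure formulation need not arise from a best response map. Nevertheless, it must reproduce the index of every component.

**Theorem 1.** *For every pure $\epsilon$-formulation, every $G\in\mathcal G$ and every $\epsilon$-isolating $U$,*

$$\deg\big(F(G,\cdot),\{v\in\Omega:\phi(G,v)\in U\}\big)=D\cdot\operatorname{ind}(U).\tag{2}$$

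*Consequently $d(F(G,\cdot))\ge T(G,\epsilon)$. When $d(F(G,\cdot))$ is finite, the admissible roots alone have total multiplicity at least $T(G,\epsilon)$.*

For admissible roots at a single game, there is no further obstruction. This follows from Hopf's degree theorem; see [10] for a related realization theorem using payoff perturbations.

**Proposition 2.** *For every $G_0\in\mathcal G$ and $\epsilon'>\epsilon$, some pure $\epsilon'$-formulation has exactly $T(G_0,\epsilon)$ admissible roots at $G_0$, all simple.*

Both statements are proved in Appendix B.

### 3.3 Large Index via Colorings

**Theorem 3.** *Let $r\ge1$ and $m\ge4r$ be integers. There is an $m\times m$ identical-interest game $G$ with payoffs in $\{0,\frac12,1\}$ such that*

$$T(G',\epsilon)\ \ge\ 2^{\,r\log_2^2(4m/r)/64}$$

*whenever $\epsilon+2\|G'-G\|_\infty<1/(8r)$.*

In this game, each player picks a subset of an $L$-point set from a prescribed family and colors its points with three colors. The two subsets share at most one point. Both players receive 1 if they give that point the same color, 0 if they give it different colors, and $1/2$ if there is no shared point.

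For $r=1$, we can take $L$ of order $\log^2m$ while ensuring that every profile with payoff $5/8$ has exploitability at least $1/8$. The region below this payoff level has index $(-2)^L$. Appendix C gives the proof.

### 3.4 The Threshold

**Theorem 4.** *If $N=2$ and $\epsilon\ge1/8$, then $T(G,\epsilon)=1$ for every $G\in\mathcal G$. For any number of players, the same holds when $\epsilon\ge1/2$.*

The proof, in Appendix D, starts two copies of the game in different components of nonzero index. Each player moves toward its strategy in the other copy as far as its regret budget allows. With a budget above $1/8$, the two copies must meet.

To calibrate Theorem 3, Appendix E proves an auxiliary upper bound by random perturbation and sampling.

**Proposition 5.** *For $N=2$, $m\ge3$ and $\epsilon\le1$, every $G\in\mathcal G$ satisfies*

$$\ln T(G,\epsilon)=O(\epsilon^{-2}\ln^2m\,\ln\ln m).$$

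Together, these results give the following.

**Corollary 6.** *Consider two-player games with $m\ge4$ actions each.*

1. *If $\epsilon<1/8$, there is a nonempty open set of games on which every pure $\epsilon$-formulation has $d\ge m^{(\log_2m)/64}$. If $\epsilon<1/(2m)$, the same holds with $d\ge2^{\Omega(m)}$.*
2. *If $\epsilon>1/8$, each game has a pure $\epsilon$-formulation with exactly one admissible root at that game.*
3. *For each fixed $\epsilon$, each game has a pure $\epsilon$-formulation with $m^{O(\log m\log\log m)}$ admissible roots at that game.*

*Proof.* For part 1, use Theorems 1 and 3 with $r=1$ or $r=\lfloor m/4\rfloor$. For part 2, use Proposition 2 and Theorem 4 at accuracy $1/8$. For part 3, use Propositions 2 and 5 at accuracy $\min(\epsilon/2,1)$. ∎

## 4 Examples

In two settings, the threshold is matched by a single formulation for all games.

### 4.1 Least Squares for $2\times2$ Games

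Take the linear system of [8], with $\tau=1$ and regularization weight $\gamma>1$. In the coordinates $s_i=x_{i1}-x_{i2}$, it reads

$$\gamma s_1=A_1(s_2),\qquad \gamma s_2=A_2(s_1).$$

Here $A_i$ is the payoff advantage of the first action, an affine map of $[-1,1]$ into itself. The system has a unique solution, which is interior. Player $i$'s regret there is $\frac12|A_i|(1-|A_i|/\gamma)\le\gamma/8$.

Letting $\gamma\downarrow1$ is optimal. In the game with common payoff $(1+s_1s_2)/2$, the curve $s_1s_2=1/4$ has exploitability $(\max_i|s_i|-1/4)/2\ge1/8$. The region $s_1s_2<1/4$ contains only the mixed NE, so its index is $-1$ by Lemma 8. The rest has index 2. Every pure formulation with $\epsilon<1/8$ therefore has $d\ge3$ at this game.

### 4.2 Many Players with Two Actions

For $m=2$, the uniform profile is always a $1/2$-NE, so $d=1$ suffices at $\epsilon=1/2$. For each fixed $\epsilon<1/2$, every pure formulation has $d\ge2^{\Omega(N)}$ at some game, as $N\to\infty$.

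To see this, fix $a\in(\epsilon,1/2)$ and a large even $k$. In a group of $k$ players, pay each player 1 for matching the majority of the others, and 0 otherwise. Let $\bar p$ be the group's mean probability of playing the second action.

By Hoeffding's inequality, for $k$ large, the first action has an advantage greater than $\epsilon/a$ for every player whenever $\bar p\le a$. So $\{\bar p<a\}$ is $\epsilon$-isolating, and every $\epsilon$-response map sends its closure into it. This set is convex, so its index is 1. By symmetry $\{\bar p>1-a\}$ has index 1, and the middle region has index $-1$.

Now take $\lfloor N/k\rfloor$ independent groups, giving any remaining players constant payoffs. The product formula gives $T\ge3^{\lfloor N/k\rfloor}$, and Theorem 1 applies.

## 5 Discussion

### 5.1 Limitations

The lower bound concerns representation. Our hard games have obvious pure equilibria, and a solver that follows one root without computing the whole null space is unaffected. Overdetermined systems, and systems whose admissible roots must be filtered, lie outside the definition.

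Condition (P3) cannot be weakened to the existence of an admissible root. For $N=2$, cover the $2m^2$-dimensional cube $\mathcal G$ by $2m^2+1$ open sets $O_j$, each a finite union of pieces with disjoint closures and $\ell_\infty$-diameter at most $\epsilon/2$. On each piece, one fixed profile is an $\epsilon$-NE. Extend these choices to continuous maps $s_j:\mathcal G\to\mathcal X$.

Choose continuous $\psi_j:\mathcal G\to[-1,1]$, negative outside $O_j$, with $\max_j\psi_j>0$. The polynomial

$$\prod_j\big((v-3j)^2-\psi_j(G)\big)$$

has degree $4m^2+2$ and always has a real root. Decoding roots within distance 1 of $3j$ as $s_j(G)$ satisfies (P1) and (P2) on a large interval. This system simply stores the solutions in its decoder.

### 5.2 Future Work

We do not know whether, for each $\epsilon>1/8$, one pure formulation has polynomially many complex roots on all two-player games at once. The dependence on small $\epsilon$ is also open: the exponent has a factor $1/\epsilon$ in Theorem 3 and $1/\epsilon^2$ in Proposition 5. The asymmetric encoding of [9] may help close this gap.

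## 6 Conclusion

Every pure polynomial formulation inherits the index of the approximate equilibrium set. For two players and any fixed $\epsilon<1/8$, the largest total index is $\exp((\log m)^{2+o(1)})$, which rules out a polynomial-dimensional null space. From $\epsilon=1/8$ onward, the total index is 1.

## Appendix A: Computing the Index

The definitions of Section 2.1 apply to arbitrary real payoffs, as do the next two lemmas.

**Lemma 7.** *If $U$ is $\epsilon$-isolating for $G$ and $\|G'-G\|_\infty\le\eta<\epsilon/2$, then $U$ is $(\epsilon-2\eta)$-isolating for $G'$, with the same index.*

*Proof.* An $(\epsilon-2\eta)$-best response in $G'$ is an $\epsilon$-best response in $G$. ∎

Call a two-player NE *regular* if

- the pure best responses are exactly the supports,
- both supports have the same size $k$, and
- each payoff matrix gives a nondegenerate pairing between the tangent spaces of the two support faces.

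The following is a form of Shapley's index formula [22].

**Lemma 8.** *If all NEs in an isolating set $U$ are regular, each contributes $\pm1$ to $\operatorname{ind}(U)$. The contribution is $(-1)^{k-1}$ when the two pairings coincide.*

*Proof.* Near a regular NE, the map (1) is affine and takes values in the product of the support faces. We may compute its index on that product. In orthonormal coordinates, the derivative of $\mathrm{id}-\Phi$ there is

$$-\frac1\epsilon\begin{pmatrix}0&A\\B^\top&0\end{pmatrix},$$

where $A$ and $B$ represent the pairings. Its determinant has the sign of $(-1)^{k-1}\det A\det B$. ∎

## Appendix B: Roots and Index

Let $E$ be the affine hull of $\mathcal X$, and let $\Pi:E\to\mathcal X$ be the nearest-point projection. Put

$$\tilde U=\{z\in E:\Pi z\in U,\ \operatorname{dist}(z,\mathcal X)<1\}.$$

For an $\epsilon$-response map $\Phi$, the index of $U$ is the degree of $z-\Phi(\Pi z)$ on $\tilde U$.

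### Proof of Theorem 1

The argument is in the spirit of the degree–index equivalences of [2, 12].

For $z\in E$, let $G_z\in\mathcal G$ be the game in which player $i$ receives $u_i(a_i,(\Pi z)_{-i})$, whatever the others do. Put $G_{t,z}=(1-t)G+tG_z$. On $\Omega\times\tilde U$, concatenate three homotopies, each with $t\in[0,1]$:

$$\begin{aligned}
&\big(F(G_{t,z},v),\ \ z-\phi(G_{t,z},v)\big),\\
&\big(F(G_z,v),\ \ z-(1-t)\phi(G_z,v)-t\Phi(\Pi z)\big),\\
&\big(F(G_{1-t,z},v),\ \ z-\Phi(\Pi z)\big).
\end{aligned}$$

Consider a zero $(v,z)$ in the closure of the domain. By (P2), $v\in\Omega$. The second coordinate gives $z\in\mathcal X$. In each case $z$ is also an $\epsilon$-NE of $G$:

1. In the first homotopy, $z$ is an $\epsilon$-NE of $G_{t,z}$ by (P1). Against $z_{-i}$, each action of player $i$ has the same payoff in $G_{t,z}$ as in $G$.
2. In the second, (P1) says that $\phi(G_z,v)$ consists of $\epsilon$-best responses to $z$ in $G$. So does $\Phi(z)$, and hence so does their convex combination $z$.
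3. In the third, $z=\Phi(z)$.

Since $U$ is isolating, no zero lies on the boundary, and the degree is constant. The final map is a product, of degree $D\cdot\operatorname{ind}(U)$.

The initial map is $(F(G,v),z-\phi(G,v))$. Let $O=\{v\in\Omega:\phi(G,v)\in U\}$. By (P1) and (P2), $F(G,\cdot)$ has no root on $\partial O$. By excision, we may replace the domain by $O\times B$, where $B\supset\mathcal X$ is an open ball in $E$. Deforming $\phi$ linearly to a constant in $\mathcal X$ shows that the degree is $\deg(F(G,\cdot),O)$. This proves (2).

Apply (2) to disjoint neighborhoods of the components of $\mathrm{NE}_\epsilon(G)$. For every sufficiently small regular value $w$, the equation $F(G,v)=w$ then has at least $|D|\,T(G,\epsilon)$ solutions in $\Omega$. As $w\to0$, these approach admissible roots. An isolated complex root of multiplicity $\mu$ splits into at most $\mu$ solutions. This proves the root count when $d$ is finite, and otherwise there is nothing to prove. ∎

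### Proof of Proposition 2

We use a standard consequence of Hopf's degree theorem [14]. Let $V\subset\mathbb R^n$ be bounded, open and connected, with $n\ge2$. Let $f:\overline V\to\mathbb R^n$ be continuous, nonzero on $\partial V$, and of degree $k$. Then $f$ can be changed on a compact subset of $V$ so that it has exactly $|k|$ zeros and is affine and invertible near each.

Identify $E$ with $\mathbb R^n$, let $\Omega$ be a large ball, and decode by $\Pi$. Let $f_G(z)=z-\Phi_G(\Pi z)$, with $\Phi_G$ as in (1). Its degree on $\Omega$ is 1.

Choose disjoint connected open neighborhoods $V_C\subset\Omega$ of the components of $\mathrm{NE}_\epsilon(G_0)$, on which $\Pi z$ has exploitability below $\epsilon'$. Hopf's theorem gives a continuous $h$, compactly supported in $\bigcup V_C$, such that $f_{G_0}+h$ has exactly $T(G_0,\epsilon)$ zeros of the stated form.

Put $\hat F(G,z)=f_G(z)+\chi(G)h(z)$, where $\chi$ is continuous, equals 1 at $G_0$, and is supported sufficiently near $G_0$. Every zero of $\hat F$ lies in $\Omega$ and decodes to exploitability below $\epsilon'$. By compactness, (P1)–(P3) persist under uniformly small changes of $\hat F$.

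Approximate $\hat F$ uniformly by a polynomial $P$. Approximate $\hat F(G_0,\cdot)$ by a polynomial $p$, uniformly on $\overline\Omega$ and in $C^1$ near its zeros. Then $P(G,z)-P(G_0,z)+p(z)$ is the required formulation. ∎

## Appendix C: Proof of Theorem 3

### C.1 Two Set Families

We construct families $\mathcal I,\mathcal K$ of subsets of $[L]$. Both contain all singletons and are closed under taking subsets. They satisfy $|I\cap K|\le1$ for all $I\in\mathcal I$ and $K\in\mathcal K$, and

$$\sum_\ell a_\ell b_\ell\le r\Big(\max_{K\in\mathcal K}\sum_{\ell\in K}a_\ell\Big)\Big(\max_{I\in\mathcal I}\sum_{\ell\in I}b_\ell\Big)\qquad\text{for all }a,b\ge0.\tag{3}$$

These families are classical. For $r=1$, they are the independent sets and cliques of a perfect graph, as in [6], and (3) is the anti-blocking inequality [5]. The alternating recursion is the one that gives polytopes with few vertices and few facets [4].

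Start with one point and let both families contain all subsets. Given two disjoint copies of a pair of families, form

$$\{I\cup I':I\in\mathcal I,\ I'\in\mathcal I'\}\quad\text{and}\quad\mathcal K\cup\mathcal K'.$$

This preserves the intersection property. It also preserves (3) with constant 1. Indeed, if the maxima in the two copies are $\omega,\alpha$ and $\omega',\alpha'$, then

$$\omega\alpha+\omega'\alpha'\le\max(\omega,\omega')(\alpha+\alpha').$$

A *round* applies this operation and then applies it again with the roles of the families exchanged. After $j$ rounds there are $4^j$ points.

Let $s_j$ be the larger of the numbers of 3-colored members of the two families. Then $s_0=4$ and $s_{j+1}\le4s_j^2$, so $4s_j\le16^{2^j}$.

Finally, take $r$ disjoint copies and let each family be the union of its $r$ copies. Summing over the copies gives (3). Choose the largest $j$ with $2^{j+2}\le\log_2(4m/r)$. Each family then has at most $m$ colored members, and

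$$L=r4^j>\frac r{64}\log_2^2(4m/r).\tag{4}$$

### C.2 The Barrier

Player 1 picks a colored member of $\mathcal I$, and player 2 a colored member of $\mathcal K$, with the payoffs of Section 3.3. Pad both action sets to size $m$ with dummy copies of the empty set.

We work with the centered payoff $W=2u-1$. Let $\xi_{\ell c}$ and $\zeta_{\ell c}$ be the probabilities that players 1 and 2, respectively, include point $\ell$ with color $c$. Let $H$ be the $3\times3$ matrix with 1 on the diagonal and $-1$ elsewhere. Since the chosen sets share at most one point,

$$W=\sum_\ell\xi_\ell^\top H\zeta_\ell.$$

For $q\in\mathbb R_{\ge0}^3$, put $\beta(q)=\max(0,\max_c(Hq)_c)$. Any two entries of $Hq$ have nonpositive sum, so at most one is positive. We claim that

$$p^\top Hq\le\beta(p)\beta(q)\qquad\text{for all }p,q\ge0.\tag{5}$$

If $\beta(q)=0$, the left side is nonpositive. Otherwise, say $(Hq)_1=\beta(q)$. The other two entries are then at most $-\beta(q)$, so $p^\top Hq\le(p_1-p_2-p_3)\beta(q)\le\beta(p)\beta(q)$.

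Because the families are closed under subsets, the centered best response payoffs are

$$h_1=\max_{I\in\mathcal I}\sum_{\ell\in I}\beta(\zeta_\ell),\qquad h_2=\max_{K\in\mathcal K}\sum_{\ell\in K}\beta(\xi_\ell).$$

With $h=\max(h_1,h_2)$, inequalities (3) and (5) give

$$W\le rh_1h_2\le rh^2.\tag{6}$$

If $W=1/(4r)$, then $h\ge1/(2r)$, and the exploitability $(h-W)/2$ is at least $1/(8r)$. Hence

$$U=\{W<1/(4r)\}$$

is $\epsilon$-isolating for every $\epsilon<1/(8r)$.

### C.3 The Index Below the Barrier

Perturb the centered game by charging a player $\delta|S|^2$ for using a colored set $S$, and $\delta$ for using a dummy. For small $\delta>0$, Lemma 7 shows that the index of $U$ is unchanged. We keep $W$ and $h$ for the unperturbed quantities, and find all perturbed NEs in $U$.

At such an NE, $h\le W+\delta L^2$. For small $\delta$, this gives $h\le1/(2r)$. Then (6) gives $h\le h/2+\delta L^2$, so

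$$h\le2\delta L^2.\tag{7}$$

Dummies are strictly dominated by the empty set. Suppose player 1 uses a set $S$ containing $(\ell,c)$. Deleting that point is not profitable, so

$$(H\zeta_\ell)_c\ge\delta(2|S|-1)>0.\tag{8}$$

Thus $\zeta_{\ell c}>0$, and $c$ is the only color that player 1 uses at $\ell$. The same holds with the players exchanged. So $\xi$ and $\zeta$ have a common support $P$, with at most one color per point.

For $(\ell,c)\in P$, we have $\zeta_{\ell c}=(H\zeta_\ell)_c\le h$, and likewise $\xi_{\ell c}\le h$. By (7), each player uses a nonempty set with probability at most $2\delta L^3<1$. Both therefore use the empty set, and both have equilibrium payoff zero.

The singleton deviation now gives $\zeta_{\ell c}\le\delta$. Together with (8), this forces $|S|=1$ and $\zeta_{\ell c}=\delta$. By symmetry, each player uses each singleton of $P$ with probability $\delta$, and otherwise uses the empty set.

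Conversely, let $P$ be any coloring of any subset of $[L]$. The profile just described has $W=\delta^2|P|$, so it lies in $U$ for small $\delta$. A colored set $S$ earns at most

$$\delta|S\cap P|-\delta|S|^2\le0.$$

The actions earning zero are exactly the empty set and the singletons of $P$. So the profile is an NE, and its best responses are exactly its supports.

In the coordinates given by the singleton probabilities, both tangent pairings are the standard inner product on $\mathbb R^{P}$. By Lemma 8, this NE contributes $(-1)^{|P|}$. Hence

$$\operatorname{ind}(U)=\sum_{k=0}^L\binom Lk3^k(-1)^k=(-2)^L.$$

Inequality (4) and Lemma 7 complete the proof. ∎

## Appendix D: Proof of Theorem 4

The component indices sum to 1, so it suffices to rule out two components of nonzero index. Suppose two exist, and take disjoint isolating neighborhoods $U,U'$ with nonzero indices. By compactness of their boundaries, both are $(\epsilon+2\delta)$-isolating for some $\delta\in(0,\epsilon)$. Put $\theta=\epsilon+\delta$, and let $\Phi$ be a $\delta$-response map.

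For $(x,x')\in\mathcal X^2$, write $b=\Phi(x)$ and $b'=\Phi(x')$. Extend payoffs multilinearly, and define

$$\alpha_i=u_i(b_i-b_i',x_{-i}),\qquad\alpha_i'=u_i(b_i'-b_i,x'_{-i}),$$

$$\bar p_i=\frac{\theta}{\max(\theta,\alpha_i)},\qquad\bar q_i=\frac{\theta}{\max(\theta,\alpha_i')},\qquad(p_i,q_i)=\frac{(\bar p_i,\bar q_i)}{\max(1,\bar p_i+\bar q_i)}.$$

These functions are continuous. They satisfy $p_i+q_i\le1$, $p_i\alpha_i\le\theta$ and $q_i\alpha_i'\le\theta$. For $t\in[0,1]$, define $\Psi_t:\mathcal X^2\to\mathcal X^2$ by

$$\Psi_t(x,x')_i=\big((1-tp_i)b_i+tp_ib_i',\ \ (1-tq_i)b_i'+tq_ib_i\big).$$

At a fixed point, player $i$'s regret at $x$ is at most $\delta+tp_i\alpha_i\le\epsilon+2\delta$. The same bound holds at $x'$. So no fixed point lies on the boundary of $U\times U'$.

The index of $\Psi_0=\Phi\times\Phi$ on this set is $\operatorname{ind}(U)\operatorname{ind}(U')\ne0$. Therefore $\Psi_1$ has a fixed point $(x,x')\in U\times U'$. With $g_i=1-p_i-q_i\ge0$, it satisfies

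$$x_i-x_i'=g_i(b_i-b_i').\tag{9}$$

Choose $i$ maximizing $g_i$. Since $x\ne x'$, we have $g_i>0$. This forces $\bar p_i+\bar q_i<1$, so $p_i=\theta/\alpha_i$ and $q_i=\theta/\alpha_i'$. Hence

$$\alpha_i+\alpha_i'=\theta\Big(\frac1{p_i}+\frac1{q_i}\Big)\ge\frac{4\theta}{1-g_i}.\tag{10}$$

The left side is at most 2, so $\epsilon<\theta\le1/2$. This proves the claim for any number of players.

With two players, let $j$ be the opponent of $i$. Bilinearity and (9) give

$$\alpha_i+\alpha_i'=u_i(b_i-b_i',x_j-x_j')=g_j\,u_i(b_i-b_i',b_j-b_j')\le2g_j\le2g_i.$$

Combining this with (10),

$$\epsilon<\theta\le\frac{g_i(1-g_i)}2\le\frac18,$$

a contradiction. ∎

## Appendix E: Proof of Proposition 5

We combine the Gumbel-max calculation with the sampling idea of [16] and sequential prediction under logarithmic loss [7].

**Perturbation.** Put $\sigma=\epsilon/(2\ln(16m))$ and $\lambda=\sigma^{-2}$. Give each of the $2m$ actions an independent bonus $\sigma g$, where $\Pr(g\le t)=\exp(-e^{-t})$. With probability at least $3/4$, every $g$ lies in $[-\ln\ln(16m),\ln(16m)]$. The bonuses then lie in an interval of length less than $\epsilon$, so Lemma 7 applies after a constant shift.

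Almost surely, all perturbed NEs are regular. To see this, let $R$ be player 1's matrix, and consider an NE with supports $S,S'$ and best response sets $B\supseteq S$, $B'\supseteq S'$. The vector $(g_i)_{i\in B}$ lies in the image of

$$(t,y)\mapsto t\mathbf 1-(Ry)_B/\sigma,\qquad t\in\mathbb R,\quad y\in\operatorname{aff}\Delta(S').\tag{11}$$

Almost surely it avoids every such image that is a proper affine subspace. Thus (11) is onto, and $|B|\le|S'|$. Likewise $|B'|\le|S|$. All four sizes are therefore equal and the maps are bijective, which is regularity. Each support pair also carries at most one NE.

Let $Y$ be the number of perturbed NEs. Lemmas 7 and 8 give $T(G,\epsilon)\le\frac43\mathbb EY$.

**One support pair.** Let $\pi(y)=\operatorname{softmax}(Ry/\sigma)$, and define $\pi'(x)$ likewise for player 2. Fix $S,S'$ of size $k$, and change variables by (11) with $B=S$. By Hadamard's inequality, the Jacobian is at most $(k\lambda)^{k/2}$.

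Write $w=Ry/\sigma$. Multiplying the Gumbel densities on $S$ by the distribution functions off $S$, and integrating over $t$, gives

$$\int_{\mathbb R}\prod_{i\in S}e^{w_i-t}\,\exp\Big(-e^{-t}\sum_{i=1}^m e^{w_i}\Big)dt=(k-1)!\prod_{i\in S}\pi_i(y).$$

The simplex has coordinate volume $1/(k-1)!$. So the probability that $S$ is the best response set to some $y\in\Delta(S')$ is at most $(k\lambda)^{k/2}\,\mathbb E_y\prod_{i\in S}\pi_i(y)$, for uniform $y$.

The players' bonuses are independent. Ordering the supports and using $k^k\le e^kk!$, we obtain

$$\mathbb EY\le\sum_{k\ge1}\frac{(e\lambda)^k}{k!}\sup_{a,b\in\Delta([k])}Z_k(a,b),\tag{12}$$

where

$$Z_k(a,b)=\sum_{\mathbf i,\mathbf j\in[m]^k}\ \prod_{l=1}^k\pi_{i_l}(y)\,\pi'_{j_l}(x),\qquad x=\sum_la_le_{i_l},\quad y=\sum_lb_le_{j_l}.$$

**Bounding $Z_k$.** If $\hat y$ is the average of $s$ independent samples from $y$, then Jensen's inequality and Hoeffding's lemma give

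$$\mathbb E\ln\pi_i(\hat y)\ge\ln\pi_i(y)-\frac{\lambda}{8s}.\tag{13}$$

Draw independent positions $\rho_1,\dots,\rho_k\sim a$ and $\rho'_1,\dots,\rho'_k\sim b$. Given these, define a probability distribution $Q$ on $(\mathbf i,\mathbf j)$ in $k$ rounds. Round $s$ generates those of the entries $i_s,i_{\rho_s},j_s,j_{\rho'_s}$ that have not yet been generated.

In the first $s_0=\lceil\lambda/\ln m\rceil\le2\lambda/\ln m$ rounds, generate entries uniformly. In a later round $s$, generate entries of $\mathbf i$ from $\pi(\hat y)$, where $\hat y$ averages $e_{j_{\rho'_1}},\dots,e_{j_{\rho'_{s-1}}}$. Generate entries of $\mathbf j$ symmetrically.

Fix $(\mathbf i,\mathbf j)$. The round in which an entry of $\mathbf i$ is generated depends only on $\rho$, while the samples from $y$ depend only on $\rho'$. So (13) applies to each entry of $\mathbf i$ generated after round $s_0$, and symmetrically to $\mathbf j$. Each round generates at most four entries. Therefore

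$$\mathbb E\ln Q(\mathbf i,\mathbf j)\ge\ln\prod_l\pi_{i_l}(y)\pi'_{j_l}(x)-\Lambda_k,$$

where

$$\Lambda_k=4s_0\ln m+\frac\lambda2\sum_{s=s_0}^{k-1}\frac1s\le8\lambda+\frac\lambda2\Big(1+\ln\ln m+\frac k\lambda\Big).$$

Apply Jensen's inequality and sum over $(\mathbf i,\mathbf j)$. Since $Q$ has total mass 1, we get $Z_k\le e^{\Lambda_k}$. Substituting in (12) and using $e^{3/2}<4.5$ yields

$$T(G,\epsilon)\le\frac43\exp\Big(13\lambda+\frac\lambda2\ln\ln m\Big),\qquad\lambda=\frac{4\ln^2(16m)}{\epsilon^2}.\qquad∎$$
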